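\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\Kam}{\mathsf{K}}
\newcommand{\PTR}{\mathcal{H}^{\mathrm{PTR}}_n}
\newcommand{\MIR}{\mathcal{H}^{\mathrm{mir}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Partial Trace Reservoirs and Risk Bounds without Contractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether partial trace reservoirs with $XY$ couplings generalise when
they are allowed to forget arbitrarily slowly. We find that the answer depends
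on the correlations of the input. For independent inputs, conservation of the
excitation number replaces contractivity: inputs older than $L$ steps affect
the state by $O(L^{-1/2})$, uniformly over all couplings, and this exponent is
optimal. We deduce a Rademacher bound whose leading term is polynomial in the
number of qubits, and a risk bound of order $m^{-1/2+\epsilon}$ on one
trajectory of length $m$. For autocorrelated inputs, we construct three-qubit
reservoirs, each with the echo state property, whose Rademacher complexity and
generalisation gap do not tend to zero. In particular, on autoregressive
inputs of order one, the class generalises if and only if the autoregressive
coefficient vanishes. The constant in our risk bound is doubly exponential in
the number of qubits.
\end{abstract}

\section{Introduction}

A quantum reservoir computer feeds a time series into an open quantum system
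and trains a classical readout on its state \citep{fujii}. One of the basic
models is due to \citet{chen}. Each input is written into a mixed ancilla
qubit, which interacts with the reservoir through an $XY$ Hamiltonian and is
then discarded. Following \citet{cam}, we call it the \emph{partial trace
reservoir (PTR)}.

When the couplings are selected using data, one needs a \emph{risk bound} that
holds for all couplings at once. The framework of \citet{gonon} gives such
bounds in terms of the \emph{Rademacher complexity}, provided that all
reservoir maps are contractions with a common constant $r<1$. \citet{cam}
apply it to the PTR and state bounds that are exponential in the number $n$ of
qubits. The best bound that we know of is reported by
\citet[Section 10.30.52]{senge}. For linear readouts, $k$ samples and a fixed
range of parameters, it is of order
\begin{equation}\label{eq:senge}
 n^2\sqrt{\frac{n+\log\frac1{1-r}}{k}}\ .
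\end{equation}

However, the PTR class has no common contraction constant. The lemma of
\citet[Section 5.1]{cam} that provides one is incorrect
(Remark~\ref{rem:lemma}). In practice, one draws couplings from a box and keeps
those with the \emph{echo state property (ESP)}, meaning that the initial
state is eventually forgotten \citep{chen}. The ESP sets no limit on how long
this takes. We therefore ask whether the PTR class generalises at all, that
is, whether $r$ can be removed from bounds such as \eqref{eq:senge}.

\medskip

In this paper, we show that it can for independent inputs. The reason is that
the $XY$ Hamiltonian conserves the number of excitations. This forces a slowly
decaying mode to be only weakly excited by the input, and gives a fading
memory estimate that is uniform over all conserving unitaries
(Theorem~\ref{thm:memory}). We obtain \eqref{eq:senge} without $r$, up to a
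term of lower order in $k$ (Theorem~\ref{thm:rad}), and a risk bound on a
single trajectory (Theorem~\ref{thm:risk}).

We then show that an arbitrarily weak correlation between consecutive inputs
can destroy these conclusions. A one-parameter family of three-qubit PTRs with
one fixed readout shatters almost every sample, of every size, at a fixed
margin (Theorem~\ref{thm:fail}). This is in contrast to the contractive
theory, where weak dependence in the data costs only constants and logarithms.

\medskip

Several earlier ideas enter the proofs. The dispersion potential in
Lemma~\ref{lem:var} is used by \citet[Lemma 14]{brossard} for products of
doubly stochastic matrices, and the lemma is similar in spirit to the weight
bound of \citet{brry} for regular branching programs. Our maps are quantum
channels and preserve the reference state only on average. The counterexample
combines two known effects. First, correlations can drive a system away from
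the equilibrium that independent ancillas would produce \citep{boyd,comar}.
Second, small input-dependent rotations and a weak leak turn a qubit into an
analogue counter. This is the mechanism of \citet{aaronson}, and
\citet{baumannA} study the corresponding scaling limit for reservoirs. We show
that the first effect switches on the second inside the PTR class. Uniform
memory bounds of a different kind, which rely on depolarising noise, are
proved by \citet{baumannB}. To our knowledge, neither half of the dichotomy
has been established before.

\medskip

Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:memory} treats
general conserving reservoirs, and Section~\ref{sec:rad} bounds the Rademacher
complexity of the PTR class. Section~\ref{sec:mirror} introduces the
three-qubit family, and Section~\ref{sec:gen} contains the results on
generalisation. The longer proofs are in the appendices.

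\section{Framework}\label{sec:frame}

\subsection{General definitions}

\paragraph{Input and Output Processes.}
Fix $0<\eta<1/2$ and let $D_v=[\eta,1-\eta]$. For $\eta=1/6$ this contains the
PTR input space of \citet{cam}. Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\
innovations and $\mathcal F_t=\sigma(\xi_s:s\le t)$. The input
$V_t=G^v(\dots,\xi_{t-1},\xi_t)$ takes values in $D_v$ and has mean $p$. The
target $Y_t=G^y(\dots,\xi_{t-1},\xi_t)$ is real and bounded. We always assume
the following consequence of the hypotheses of \citet{cam}:
\begin{itemize}
\item[$(A^{IO})$] There are $C_0>0$ and $\zeta<1$ such that altering the
innovations of index at most $t-j$ changes $V_t$ and $Y_t$ by at most
$C_0\zeta^j$.
\end{itemize}
Writing $c_j=\operatorname{Cov}(V_0,V_j)$, we compare two cases:
\begin{itemize}
\item[$(A^{\rm ind})$] $V_t$ is a function of $\xi_t$ alone.
\item[$(A^{\rm cor})$] $c_1\neq0$ and $\Sigma:=\sum_{j\in\mathbb Z}(-1)^jc_j>0$.
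\end{itemize}
The second condition in $(A^{\rm cor})$ says that the spectral density of the
input does not vanish at frequency $\pi$. In both cases the target may depend
on the whole past.

\paragraph{Reservoir Maps.}
The ancilla is qubit $0$ and the reservoir consists of qubits $1,\dots,n$. We
call a qubit \emph{occupied} when it is in the state $|0\rangle$. On qubit $j$
we write $N_j=|0\rangle\langle0|$, $Z_j=2N_j-I$, $\sigma_j^+=|0\rangle\langle1|$
and $\sigma_j^-=|1\rangle\langle0|$. For a unitary $U$ and $v\in[0,1]$, let
\[
 T_v\rho=\tr_0\big[U(\tau_v\otimes\rho)U^\dagger\big],\qquad
 \tau_v=v|0\rangle\langle0|+(1-v)|1\rangle\langle1|\ .
\]
The channel $T_v$ is affine in $v$ and does not increase the trace norm
$\|\cdot\|_1$.

We call $U$ \emph{conserving} if it commutes with $N=N_0+\dots+N_n$. In that
case $T_v$ fixes $\tau_v^{\otimes n}$. Moreover, $T_v$ and its adjoint $T_v^*$
preserve the space $\mathcal A$ of Hermitian operators that commute with
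$N_1+\dots+N_n$. The \emph{reference state} $\bar\rho=\tau_p^{\otimes n}$
commutes with every element of $\mathcal A$, and its eigenvalues are at least
$\eta^n$.

\paragraph{Reservoir States.}
We set
\[
 \rho_{t,L}=T_{V_t}T_{V_{t-1}}\cdots T_{V_{t-L+1}}\bar\rho,\qquad
 \rho_t=\lim_{L\to\infty}\rho_{t,L}
\]
whenever the limit exists. For a reservoir that forgets its initial state,
$\rho_t$ is the usual echo state.

\paragraph{The PTR Class.}
Let $E_{ij}=\sigma_i^+\sigma_j^-+\sigma_i^-\sigma_j^+$ and $P=\binom{n+1}2$.
The PTR is the conserving reservoir with
\[
 U=e^{-i\Ham(J)},\qquad \Ham(J)=\sum_{0\le i<j\le n}2J^{ij}E_{ij},\qquad
 J\in\Theta=[J_{\min},J_{\max}]^P\ .
\]
The original model also has a uniform field $\gamma\sum_jZ_j$. It is a function
of $N$ and has no effect on states in $\mathcal A$, so we omit it. We write
$\Delta=2+J_{\max}-J_{\min}$.

A readout $h(\rho)$ is a polynomial of degree at most $R_{\max}$ in
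$\tr[Z_1\rho],\dots,\tr[Z_n\rho]$. Its constant term lies in
$[-C_{\max},C_{\max}]$, and its other
$\mathcal N=\binom{n+R_{\max}}{n}-1$ coefficients lie in $[0,1]$. The class
$\PTR$ consists of the functionals $H(V)=h(\rho_0^J)$, for all readouts $h$ and
all $J\in\Theta$ such that $\rho_0^J$ exists almost surely.

\begin{remark}\label{rem:lemma}
For $n\ge2$, every box $\Theta$ contains maps that are not strict
contractions. If all couplings are equal, the swap of qubits $1$ and $2$
commutes with $U$, so its expectation is never forgotten. The contractivity
proof of \citet{cam} evaluates the Hilbert--Schmidt norm of $\tau_v$ as
$v^2+(1-v)^2$ instead of the square root of this number. This does not concern
their results on classes that are assumed to be contractive.
\end{remark}

\subsection{Empirical Risk and Rademacher Complexity}

Let $\ell:\mathbb R\to\mathbb R$ be a Lipschitz loss with $\ell(0)=0$. For a
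washout length $L_0\in\{0,1,\dots,\infty\}$, with $\rho_{t,\infty}=\rho_t$, put
\[
 R(H)=\E\,\ell\big(h(\rho_0)-Y_0\big),\qquad
 \hat R_m(H)=\frac1m\sum_{t=1}^m\ell\big(h(\rho_{t,t+L_0})-Y_t\big)\ .
\]
Thus the unobserved past is padded with the mean $p$. \citet{cam} pad with
zeros, which corresponds to the initial state $\tau_0^{\otimes n}$. That choice
cannot work without contractivity, since a very weakly coupled reservoir stays
near its initial state throughout training. Our negative result covers both
conventions.

With independent copies $V^{(1)},\dots,V^{(k)}$ of the input process and
independent uniform signs $\varepsilon_j$, the Rademacher complexity of a class
$\mathcal H$ is
\[
 \mathcal R_k(\mathcal H)=\frac1k\,\E\sup_{H\in\mathcal H}
 \Big|\sum_{j=1}^k\varepsilon_jH(V^{(j)})\Big|\ .
\]
The letter $C$ denotes constants that depend only on $\eta$ and may change
from line to line.

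\section{Conserving Reservoirs and a Uniform Bound on their Memory}
\label{sec:memory}

In this section $U$ is any conserving unitary. Let $\chi=(T_1-T_0)\bar\rho$.
Since $T_p\bar\rho=\bar\rho$, we have
\begin{equation}\label{eq:incr}
 \rho_{0,L+1}-\rho_{0,L}=(V_{-L}-p)\,T_{V_0}\cdots T_{V_{-L+1}}\chi\ .
\end{equation}
Under $(A^{\rm ind})$, the sequence $(\rho_{0,L})_L$ is therefore a bounded
martingale, and $\rho_0$ exists almost surely. To bound the rate of
convergence, we need to know how quickly $\chi$ decays.

Let $W_1,W_2,\dots$ be i.i.d.\ with values in $\{\eta/2,1-\eta/2\}$ and mean
$p$. Each value has probability at least $\eta/2$. For $\sigma\in\mathcal A$
define
\[
 \|\sigma\|_*=\sum_{l\ge0}\E\|T_{W_l}\cdots T_{W_1}\sigma\|_1\in[0,\infty]\ .
\]
For a typical traceless $\sigma$, this quantity grows with the forgetting
time. For $\chi$ it does not.

\begin{lemma}\label{lem:var}
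For every conserving $U$ we have
$\|\chi\|_*\le\Gamma:=2\cdot4^n\eta^{-n-1}$.
\end{lemma}

\begin{proof}
For a probability measure $\mu$ with distribution function $F$, let
\[
 G(\mu)=\iint|x-y|\,d\mu(x)\,d\mu(y)=2\int F(x)\big(1-F(x)\big)\,dx\ .
\]
The second expression shows that $G$ is concave. Let $\mu(X,\rho)$ be the law
of the outcome when $X$ is measured in the state $\rho$, and put
$G(X)=G(\mu(X,\bar\rho))$.

Fix $X\in\mathcal A$ and $v\in(0,1)$. The operators $T_v^*X$ and $\bar\rho$
have a common orthonormal eigenbasis $(e_i)$, with eigenvalues $\lambda_i$ and
$r_i\ge\eta^n$ respectively. Let $\mu_i^u=\mu(X,T_u|e_i\rangle\langle e_i|)$
for $u\in[0,1]$. Then $\mu_i^v$ has mean $\lambda_i$, and
$\mu(X,T_v\bar\rho)=\sum_ir_i\mu_i^v$. We expand $G$ of this mixture and apply
Jensen's inequality, in both variables for the terms $i\ne j$ and in one
variable for the terms $i=j$. This gives
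\[
 G\big(\mu(X,T_v\bar\rho)\big)\ge G(T_v^*X)
 +\eta^n\sum_ir_i\int|x-\lambda_i|\,d\mu_i^v(x)\ .
\]
On the other hand,
$\tr[X\chi]=\sum_ir_i\int(x-\lambda_i)\,d(\mu_i^1-\mu_i^0)$, and
$\min(v,1-v)(\mu_i^1+\mu_i^0)\le\mu_i^v$. Hence
\[
 G(T_v^*X)+\eta^n\min(v,1-v)\,|\tr[X\chi]|\le G\big(\mu(X,T_v\bar\rho)\big)\ .
\]
The right-hand side is concave in $v$ and equals $G(X)$ at $v=p$. Therefore
\[
 \E\,G(T_{W_1}^*X)+\tfrac12\eta^{n+1}|\tr[X\chi]|\le G(X)\ .
\]
We apply this along $X_l=T_{W_l}^*\cdots T_{W_1}^*O$, where $O\in\mathcal A$
has operator norm at most one. Since $0\le G\le1$ on such operators, summation
gives
\[
 \sum_{l\ge0}\E\big|\tr[O\,T_{W_1}\cdots T_{W_l}\chi]\big|\le2\eta^{-n-1}\ .
\]
Finally, let $\mathcal O$ be the family of the $4^n$ Pauli strings, each
replaced by its block-diagonal part with respect to $N_1+\dots+N_n$. These
operators belong to $\mathcal A$ and have norm at most one. The Pauli
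expansion gives
\begin{equation}\label{eq:pauli}
 \|\sigma\|_1\le\sum_{O\in\mathcal O}|\tr[O\sigma]|,\qquad\sigma\in\mathcal A\ .
\end{equation}
The lemma follows, as reversing $W_1,\dots,W_l$ does not change their law.
\end{proof}

Lemma~\ref{lem:var} controls a first moment. To pass to higher moments we use
a general fact about random products of contractions.

\begin{lemma}\label{lem:mom}
Let $\|\cdot\|$ and $\|\cdot\|_*$ be any two norms on $\mathbb R^D$, and let
$a\ge1$. Let $M_1,M_2,\dots$ be i.i.d.\ linear maps such that, for all $\sigma$,
\[
 \|M_1\sigma\|\le\|\sigma\|,\qquad\|M_1\sigma\|_*\le a\|\sigma\|_*,\qquad
 \E\|M_1\sigma\|_*\le\|\sigma\|_*\ .
\]
Then for every $q\ge1$,
\[
 \Big\|\sup_{t\ge0}\|M_t\cdots M_1\sigma\|_*\Big\|_{L^q}
 \le2D^3(2aD^{2q+1})^D\|\sigma\|_*\ .
\]
\end{lemma}

The proof is in Appendix~\ref{app:mom}. What matters is that the constant does
not depend on the ratio between the two norms. We can now state our first main
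result.

\begin{theorem}\label{thm:memory}
Assume $(A^{\rm ind})$. There are $C,\kappa>0$, depending only on $\eta$, such
that for all $n$, all conserving $U$, all $L\ge1$ and all $q\ge2$,
\begin{align}
 \Big\|\sup_{L'\ge L}\|\rho_{0,L'}-\rho_{0,L}\|_1\Big\|_{L^q}
 &\le K_qL^{-1/2},\qquad K_q:=\exp(Cqn4^n),\label{eq:sharp}\\
 \big\|\,\|\rho_0-\rho_{0,L}\|_1\big\|_{L^2}&\le C^nL^{-\kappa}\ .\label{eq:hyper}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:memory}.

\begin{remark}
The exponent $1/2$ is optimal for every non-constant independent input. For
the PTR with $n=1$ we have
$\tr[N_1T_v\rho]=(1-\alpha)\tr[N_1\rho]+\alpha v$, where
$\alpha=\sin^2(2J^{01})$. The variance of $\tr[N_1(\rho_0-\rho_{0,L})]$ is
$c_0\alpha(1-\alpha)^{2L}/(2-\alpha)$, which is at least $c_0/(16L)$ when
$\alpha=1/(2L)$.
\end{remark}

\section{A Bound on the Rademacher Complexity for Polynomial Readouts}
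\label{sec:rad}

We return to the PTR. Since $\|\Ham(J)-\Ham(J')\|\le2P\|J-J'\|_\infty$,
replacing the channels one at a time gives
\begin{equation}\label{eq:lip}
 \|\rho^J_{t,L}-\rho^{J'}_{t,L}\|_1\le4PL\,\|J-J'\|_\infty\ .
\end{equation}
This lets us move the supremum over the couplings inside the expectation.

\begin{corollary}\label{cor:unif}
Assume $(A^{\rm ind})$. For $q\ge8P$ and $L\ge1$,
\[
 \Big\|\sup_{J\in\Theta}\sup_{L'\ge L}\|\rho^J_{0,L'}-\rho^J_{0,L}\|_1\Big\|_{L^q}
 \le C\Delta K_qL^{-1/2+2P/q}\ .
\]
In particular, almost surely, $\rho_0^J$ exists for all $J\in\Theta$ and is
continuous in $J$.
\end{corollary}

\begin{proof}
First restrict to $L\le L'\le2L$. Take a grid of mesh $L^{-2}$ in $\Theta$,
with at most $(\Delta L^2)^P$ points. By \eqref{eq:sharp} and \eqref{eq:lip},
the norm in question is at most $(\Delta L^2)^{P/q}K_qL^{-1/2}+12P/L$. Now sum
over $L,2L,4L,\dots$, using $2P/q\le1/4$.
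\end{proof}

\begin{theorem}\label{thm:rad}
Assume $(A^{\rm ind})$ and let $A=n+\log(R_{\max}\Delta)$. For all $k\ge1$,
\[
 \mathcal R_k(\PTR)\le\frac{C_{\max}}{\sqrt k}
 +C\mathcal N\left(n\sqrt{\frac Ak}+\frac{5^nA\log^2(2k)}k\right)\ .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rad}. For linear readouts $\mathcal N=n$, so
the leading term is \eqref{eq:senge} with the contraction constant removed.

\section{A Specialised Subclass on Three Qubits}\label{sec:mirror}

Let $n=3$ and $g=\pi\sqrt3/2$. We consider $U_\theta=e^{-i\Ham^\theta}$, where
\[
 \Ham^\theta=(1+\theta)\Ham_0+\theta b\,\Ham_1,\qquad
 \Ham_0=g(E_{01}+E_{23})+\pi E_{12},\qquad\Ham_1=E_{02}+E_{13}\ .
\]
For small $\theta,b>0$ this is a PTR with all couplings in $[0,2]$.

The Hamiltonian $\Ham_0$ is the mirror-inverting chain of \citet{albanese}. At
$\theta=0$, one step writes the input into qubit $3$ and swaps qubits $1$ and
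$2$, which never forget their state. The perturbation restores forgetting.

\begin{lemma}\label{lem:esp}
There is an absolute $\theta_0>0$ with the following property. For all
$\theta,b\in(0,\theta_0]$ there are $L\ge1$ and $r<1$ such that every product
$T_{v_1}\cdots T_{v_L}$ with $v_i\in D_v$ contracts the trace distance between
states by the factor $r$. In particular, the reservoir has the ESP and
exponentially fading memory.
\end{lemma}

The proof is in Appendix~\ref{app:esp}.

Let $s_t=\tr_3\rho_t$ be the state of qubits $1$ and $2$. For these qubits we
use the basis $|\varnothing\rangle,|+\rangle,|-\rangle,|\bullet\rangle$. It
consists of the empty state, the symmetric and antisymmetric states with one
excitation, and the doubly occupied state. The signs are chosen so that
$N_1-N_2=|+\rangle\langle-|+|-\rangle\langle+|$. Define
\[
 a_t=\tr[(N_1+N_2)s_t]-1,\qquad x_t=\tr[E_{12}s_t],\qquad
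 z_t=2\langle+|s_t|-\rangle\in\mathbb C\ .
\]
We use a single linear readout, which gives the class
\[
 \MIR=\{H_\theta:0<\theta\le\theta_0\},\qquad
 H_\theta(V)=\tr[Z_1\rho_0]=a_0+\Re z_0\ .
\]

\begin{proposition}\label{prop:circle}
Assume $(A^{\rm cor})$ and fix $0<b\le b_0|c_1|$, where $b_0$ is a sufficiently
small absolute constant. Then:
\begin{itemize}
\item[(i)] $|a_{t+1}-a_t|+|z_{t+1}+z_t|=O(\theta)$, uniformly over input
sequences.
\item[(ii)] Let $\mu$ be any limit of the laws of $(a_0,z_0)$ along a sequence
$\theta\to0$. The support of $\mu$ contains a circle $\{a_*\}\times\{|z|=c\}$
with $c>0$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:circle}. Informally, qubits $1$ and $2$
exchange excitations at a rate of order $\theta^2$ with qubits $0$ and $3$,
which hold two consecutive inputs. If $c_1\ne0$, this exchange populates
$|+\rangle$ and $|-\rangle$ unequally. The inputs also rotate the span of
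$|\pm\rangle$ by random angles of order $\theta$. Over the $\theta^{-2}$ steps
that the state survives, these angles add up to order one. For independent
inputs the two populations are asymptotically equal, and the rotations have no
effect.

\section{Generalisation Bounds and their Failure}\label{sec:gen}

We now state the two results on generalisation, beginning with independent
inputs.

\begin{theorem}\label{thm:risk}
Assume $(A^{\rm ind})$ and let $\epsilon>0$. There is a constant $K$ such that
for all $m\ge1$, all $L_0\le\infty$ and all $\delta\in(0,1)$, with probability
at least $1-\delta$,
\[
 \sup_{H\in\PTR}|R(H)-\hat R_m(H)|\le\frac K{\sqrt m}
 \Big(\frac m\delta\Big)^{\epsilon}\ .
\]
The constant depends only on $\epsilon,n,\eta,\Delta,R_{\max},C_{\max},C_0,
\zeta$, the bound on the target and the Lipschitz constant of the loss.
\end{theorem}

The proof is in Appendix~\ref{app:risk}. For correlated inputs there is no
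rate of convergence at all.

\begin{theorem}\label{thm:fail}
Assume $(A^{\rm cor})$ and fix $b$ as in Proposition~\ref{prop:circle}. There
are $a_*\in\mathbb R$ and $c,c'>0$ such that the following hold.
\begin{itemize}
\item[(i)] For every $k$, almost surely, the closure of
$\{(H(V^{(1)}),\dots,H(V^{(k)})):H\in\MIR\}$ contains the cube
$[a_*-c,a_*+c]^k$. In particular, $\mathcal R_k(\MIR)\ge c$ for all $k$.
\item[(ii)] Let $\ell$ be the absolute loss. For every $L_0\le\infty$ and
either padding convention, there is a constant target such that, almost
surely,
\[
 \sup_{H\in\MIR}|R(H)-\hat R_m(H)|\ge c'\qquad\text{for all }m\ge1\ .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\theta_i\to0$ along which the law of $(a_0,z_0)$ converges to some
$\mu$. Let $a_*$ and $c$ be given by Proposition~\ref{prop:circle}.

(i) Let $Q_i\in(\mathbb R\times\mathbb C)^k$ list the values of $(a_0,z_0)$ on
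the $k$ input sequences, for $\theta=\theta_i$. Let $B$ be an open ball that
meets the support of $\mu^{\otimes k}$. Consider the event that $(Q_i)_i$ has a
cluster point in $\bar B$. Its probability is at least
$\limsup_i\mathbb P(Q_i\in B)\ge\mu^{\otimes k}(B)>0$. By
Proposition~\ref{prop:circle}(i), it is invariant under shifting all $k$
innovation sequences by two steps. This shift is ergodic, so the event has
probability one.

Using a countable base of balls, we find that almost surely every point of the
support of $\mu^{\otimes k}$ is a cluster point of $(Q_i)_i$. The map
$(a,z)\mapsto a+\Re z$ sends the circle onto $[a_*-c,a_*+c]$, which gives the
cube. Its vertices $(a_*+c\varepsilon_j)_j$ and $(a_*-c\varepsilon_j)_j$ show
that $\mathcal R_k\ge c$.

(ii) For a constant target $y$, we have
$R(H_{\theta_i})\to R_y:=\int|a+\Re z-y|\,d\mu$. This limit is positive because
of the circle.

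If $L_0=\infty$, take $y=a_*$. The output at time $t\le m$ is
$a_0+(-1)^t\Re z_0+O(m\theta)$. By the case $k=1$ above, $(a_*,c)$ and
$(a_*,ic)$ are almost surely cluster points of $(a_0,z_0)$. Hence both $c$ and
$0$ are cluster points of $\hat R_m(H_{\theta_i})$. One of them is at distance
at least $c/2$ from $R_y$.

If $L_0<\infty$, the initial state is $\tau_v^{\otimes3}$ with $v\in\{0,p\}$,
and we take $y=2v-1$. All $m$ training outputs tend to $y$ as $\theta\to0$.
Thus $\hat R_m(H_{\theta_i})\to0$, and the supremum is at least $R_y$.
\end{proof}

\begin{corollary}\label{cor:ar}
Let $n\ge3$ and $[J_{\min},J_{\max}]\supseteq[0,2]$. Let
$V_t-p=\lambda(V_{t-1}-p)+\xi_t$ be stationary with values in $D_v$, where
$|\lambda|<1$ and the innovations are bounded, centred and non-constant. Then
$\mathcal R_k(\PTR)\to0$ if and only if $\lambda=0$. Likewise,
$\sup_{H\in\PTR}|R(H)-\hat R_m(H)|\to0$ in probability for all targets and
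losses as in Section~\ref{sec:frame} if and only if $\lambda=0$.
\end{corollary}

\begin{proof}
If $\lambda=0$, apply Theorems~\ref{thm:rad} and~\ref{thm:risk}. Otherwise
$c_1=\lambda c_0\neq0$ and $\Sigma=c_0(1-\lambda)/(1+\lambda)>0$, so
Theorem~\ref{thm:fail} applies. We have $\MIR\subseteq\PTR$ by decoupling qubits
$4,\dots,n$.
\end{proof}

For $0<\lambda<1$ these inputs satisfy the hypotheses of \citet{cam}. The PTR
bounds stated there can therefore not be recovered by a different proof, even
after restricting to reservoirs with the ESP.

\section{Discussion}

We have shown that a conservation law can take the place of contractivity in
risk bounds for quantum reservoirs, and that this depends on the independence
of the inputs. Reservoirs are often benchmarked on independent inputs and then
applied to correlated time series. Corollary~\ref{cor:ar} shows that uniform
generalisation in the first setting does not carry over to the second. For
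correlated data, testing each candidate for the ESP is not enough, and a
common bound on the forgetting time is a substantive assumption.

Our estimates leave room for improvement in $n$. We do not know whether the
term of order $5^n/k$ in Theorem~\ref{thm:rad} is necessary, and the constant
in Theorem~\ref{thm:risk} inherits the doubly exponential growth of $K_q$.
Theorem~\ref{thm:fail} does not cover inputs that are correlated only at
longer lags, inputs with $\Sigma=0$, or coupling ranges that exclude the mirror
chain. Finally, we have worked with noiseless dynamics and exact expectation
values. A fixed amount of depolarising noise would impose a common forgetting
time and rule out the counterexample.

\appendix

\section{Proof of Lemma \ref{lem:mom}}\label{app:mom}

By John's theorem and simultaneous diagonalisation of two quadratic forms,
there are a basis $(e_j)$ and weights $\gamma_j>0$ such that
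\[
 \|\sigma\|\le\sum_j|\sigma_j|\le D\|\sigma\|,\qquad
 \|\sigma\|_*\le\sum_j\gamma_j|\sigma_j|\le D\|\sigma\|_*\ .
\]
Let $\Lambda=2D^{2q+1}$. We cut the sequence $(M_t)$ into consecutive blocks.
A block ends as soon as its product $B$ satisfies
$\|Be_j\|_*>\Lambda\gamma_j$ for some $j$. By the maximal inequality for
non-negative supermartingales, the conditional probability that a block ever
ends is at most $D/\Lambda$. The number $S$ of completed blocks thus satisfies
$\mathbb P(S\ge r)\le(2D^{2q})^{-r}$, so $\E D^{2qS}\le2$.

The product $B$ of a block, or of an initial segment of a block, satisfies
$\|Be_j\|\le1$ and $\|Be_j\|_*\le a\Lambda\gamma_j$. Hence
\[
 |B_{ij}|\le D\min(1,\ a\Lambda\gamma_j/\gamma_i)\ .
\]
Each $\Phi=M_t\cdots M_1$ is a product of $r\le S+1$ such matrices. The entry
$\Phi_{ij}$ is a sum over $D^{r-1}$ paths $j=i_0,i_1,\dots,i_r=i$, which we
estimate in the manner of \citet{bochi}.

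Call step $l$ of a path a \emph{record} if $\gamma_{i_l}$ exceeds all the
earlier weights on the path. There are at most $D-1$ records. The product of
$\gamma_{i_{l-1}}/\gamma_{i_l}$ over the records is at most
$\gamma_j/\max_l\gamma_{i_l}\le\gamma_j/\gamma_i$. We use the second bound on
the entries at the records, and the first bound at the other steps. This gives
$|\Phi_{ij}|\le D^{2r-1}(a\Lambda)^D\gamma_j/\gamma_i$, and so
\[
 \|\Phi\sigma\|_*\le D^{2S+3}(a\Lambda)^D\|\sigma\|_*\ .
\]
The right-hand side does not depend on $t$, and taking its $L^q$ norm proves
the lemma. \qed

\section{Proof of Theorem \ref{thm:memory}}\label{app:memory}

Let $\sigma_t=T_{V_t}\cdots T_{V_1}\chi$. The second factor in \eqref{eq:incr}
has the law of $\sigma_L$.

\paragraph{Proof of \eqref{eq:sharp}.}
For $\sigma\in\mathcal A$ we have
$\|\sigma\|_*=\|\sigma\|_1+\E\|T_{W_1}\sigma\|_*$. The subspace on which
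$\|\cdot\|_*$ is finite is therefore invariant under both values of $T_{W_1}$,
and hence under every $T_v$. It has dimension at most $4^n$, and it contains
$\chi$ by Lemma~\ref{lem:var}. On this subspace, $v\mapsto\|T_v\sigma\|_*$ is
convex. Since $V_1$ lies between the two values of $W_1$ and has the same
mean,
\[
 \|T_{V_1}\sigma\|_*\le\frac2\eta\|\sigma\|_*,\qquad
 \E\|T_{V_1}\sigma\|_*\le\|\sigma\|_*-\|\sigma\|_1\ .
\]
Lemmas~\ref{lem:var} and~\ref{lem:mom} now show that
$Q=\sup_t\|\sigma_t\|_*$ satisfies $\|Q\|_{L^q}\le\exp(Cqn4^n)$. The second
inequality also gives
$\E[\sum_{t\ge s}\|\sigma_t\|_1\mid\mathcal F_s]\le\|\sigma_s\|_*$.

We next use an argument of \citet{garsia}. Let
$S_t=\sum_{s=0}^t\|\sigma_s\|_1$ and $S_{-1}=0$. Then
\[
 S_L^q\le q\sum_{t=0}^LS_t^{q-1}\|\sigma_t\|_1
 =q\sum_{s=0}^L(S_s^{q-1}-S_{s-1}^{q-1})\sum_{t=s}^L\|\sigma_t\|_1\ .
\]
Conditioning each term on $\mathcal F_s$ gives
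$\E S_L^q\le q\,\E[S_L^{q-1}Q]$, so $\|S_L\|_{L^q}\le q\|Q\|_{L^q}$. Because
$\|\sigma_t\|_1$ is non-increasing,
\[
 \big\|\,\|\sigma_L\|_1\big\|_{L^q}\le\frac{q\|Q\|_{L^q}}{L+1}\ .
\]
For martingale differences $d_l$ and $q\ge2$, the inequalities of Doob and
\citet{burk} give
$\|\sup_j|\sum_{l\le j}d_l|\|_{L^q}\le Cq(\sum_l\|d_l\|_{L^q}^2)^{1/2}$. We apply
this to $d_l=\tr[O(\rho_{0,l+1}-\rho_{0,l})]$ for $l\ge L$. Summing over
$O\in\mathcal O$ as in \eqref{eq:pauli} proves \eqref{eq:sharp}.

\paragraph{Proof of \eqref{eq:hyper}.}
Fix $O\in\mathcal O$ and expand
\[
 f(v_1,\dots,v_l)=\tfrac12\tr[O\,T_{v_l}\cdots T_{v_1}\chi]
 =\sum_{S\subseteq\{1,\dots,l\}}f_S\prod_{i\in S}(v_i-p)\ .
\]
We have $|f|\le1$ on $[0,1]^l$. The terms of the series $\|\chi\|_*$ are
non-increasing, so $\E|f(W)|\le\Gamma/(l+1)$. Also,
\[
 \frac{\operatorname{Var}V_1}{\operatorname{Var}W_1}
 \le\frac{(1-2\eta)^2-(2p-1)^2}{(1-\eta)^2-(2p-1)^2}\le s^2,\qquad
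 s:=\frac{1-2\eta}{1-\eta}<1\ .
\]
We use the General Hypercontractivity Theorem \citep[Chapter 10]{odonnell}.
Since each value of $W_1$ has probability at least $\eta/2$, it states that
\[
 \sum_S(s^2\operatorname{Var}W_1)^{|S|}f_S^2\le\|f(W)\|_{L^r}^2
\]
whenever $r'>2$, $1/r+1/r'=1$ and $s\le(r'-1)^{-1/2}(\eta/2)^{1/2-1/r'}$. As
$s<1$, this holds for some $r<2$ depending only on $\eta$. Therefore
\[
 \E f(V)^2\le\|f(W)\|_{L^r}^2\le\big(\E|f(W)|\big)^{2/r}
 \le\Gamma^2(l+1)^{-2/r}\ .
\]
The increments \eqref{eq:incr} are orthogonal. Summing over $l\ge L$ and using
\eqref{eq:pauli} proves \eqref{eq:hyper} with $\kappa=1/r-1/2$. \qed

\section{Proof of Theorem \ref{thm:rad}}\label{app:rad}

The constant term of the readout contributes at most $C_{\max}/\sqrt k$. By
the triangle inequality, it remains to treat each of the $\mathcal N$ monomials
separately. Fix one, and let $f_J$ be its value at $\rho_0^J$. On states, the
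monomial is bounded by one and is $R_{\max}$-Lipschitz in the trace norm.

By \eqref{eq:hyper} and \eqref{eq:lip}, for every $L$,
\[
 \|f_J-f_{J'}\|_{L^2}\le R_{\max}\big(2C^nL^{-\kappa}+4PL\|J-J'\|_\infty\big)\ .
\]
We choose $L$ so that the first term is at most $2^{-i-1}$, and then take a
grid in $\Theta$. This shows that $\{f_J\}$ has a $2^{-i}$-net $\mathcal G_i$
in $L^2$ with $\log|\mathcal G_i|\le Cn^2(A+i)$.

Next, apply Corollary~\ref{cor:unif} with $q=8P$. It gives a length $L_*$ with
\[
 \E\sup_J\|\rho_0^J-\rho^J_{0,L_*}\|_1\le\frac1{kR_{\max}},\qquad
 \log L_*\le C(n^34^n+A+\log k)\ .
\]
Let $\Theta_*$ be a grid of mesh $(4PL_*R_{\max}k)^{-1}$, and let $J_*$ be the
grid point nearest to $J$. Then $\E\sup_J|f_J-f_{J_*}|\le3/k$ and
$\log|\Theta_*|\le C5^n(A+\log k)$. At a cost of $3/k$, we may thus restrict to
$J\in\Theta_*$.

For a finite class $\mathcal G$ of functions that are bounded by $2$ and have
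$L^2$ norm at most $\beta$, Bernstein's inequality gives
\citep[Lemma 19.33]{vdv}
\[
 \mathcal R_k(\mathcal G)\le C\beta\sqrt{\frac{\log(1+|\mathcal G|)}k}
 +C\,\frac{\log(1+|\mathcal G|)}k\ .
\]
Let $f_J^i$ be the point of $\mathcal G_i$ nearest to $f_J$, and let
$I=\lceil\log_2k\rceil$. We apply the inequality to each term of
$f_J=f_J^0+\sum_{i=1}^I(f_J^i-f_J^{i-1})+(f_J-f_J^I)$. The total is at most
\[
 C\sum_{i=0}^I\left(2^{-i}n\sqrt{\frac{A+i}k}+\frac{n^2(A+i)}k\right)
 +C\,\frac{5^n(A+\log k)}k\ ,
\]
which implies the theorem. \qed

\section{Proof of Lemma \ref{lem:esp}}\label{app:esp}

\paragraph{The mirror chain.}
We first compute the matrices that are needed here and in
Appendix~\ref{app:circle}. Write $[ij\dots]$ for the basis vector in which
exactly the qubits $i,j,\dots$ are occupied. Let $M$ be the permutation
$j\mapsto3-j$ of the qubits. Both $\Ham_0$ and $\Ham_1$ commute with $N$, with
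$M$, and with the flip of all four qubits. Define
\[
 \Kam_1=\int_0^1e^{it\Ham_0}\Ham_1e^{-it\Ham_0}\,dt\ .
\]
In each block below, the eigenvalues of $\Ham_0$ differ by non-zero multiples
of $2\pi$. Thus $\Kam_1$ is the diagonal part of $\Ham_1$ in the eigenbasis of
$\Ham_0$.

For $N=1$ and $M=\pm1$, use the basis $([0]\pm[3])/\sqrt2$,
$([1]\pm[2])/\sqrt2$. The eigenvalues of $\Ham_0$ are $\pm3\pi/2$ and
$\mp\pi/2$, and
\begin{equation}\label{eq:one}
 \Ham_0=\pi\begin{pmatrix}0&\sqrt3/2\\\sqrt3/2&\pm1\end{pmatrix},\quad
 \Ham_1=\pm\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
 \Kam_1=\frac14\begin{pmatrix}-\sqrt3&\pm3\\\pm3&\sqrt3\end{pmatrix}.
\end{equation}
For $N=2$ and $M=1$, both Hamiltonians annihilate $[03]-[12]$. In the basis
$([03]+[12])/\sqrt2$, $([02]+[13])/\sqrt2$, $([01]+[23])/\sqrt2$,
\begin{equation}\label{eq:two}
 \Ham_0=\pi\begin{pmatrix}0&\sqrt3&0\\\sqrt3&0&1\\0&1&0\end{pmatrix},\quad
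 \Ham_1=\begin{pmatrix}0&0&2\\0&0&0\\2&0&0\end{pmatrix},\quad
 \Kam_1=\frac18\begin{pmatrix}\sqrt3&0&9\\0&4\sqrt3&0\\9&0&-5\sqrt3\end{pmatrix}.
\end{equation}
Here the eigenvalues are $0$ and $\pm2\pi$, with eigenvectors $(1,0,-\sqrt3)$
and $(\sqrt3,\pm2,1)$. For $N=2$ and $M=-1$, the eigenvalues of $\Ham_0$ are
$\pm\pi$, and $\Ham_1=\Kam_1=0$. The sector $N=3$ follows by flipping, and all
these operators vanish for $N=0,4$.

It follows that $e^{-i\Ham_0}=\phi(N)M$, where $\phi$ equals $1$ on even
integers and $i$ on odd integers. By Duhamel's formula,
\begin{equation}\label{eq:U}
 U_\theta=\phi(N)\,M\,e^{-i\theta\Kam^\theta},\qquad
 \Kam^\theta=\Kam+O(\theta),\qquad\Kam=\Ham_0+b\Kam_1\ ,
\end{equation}
uniformly in $b\in[0,1]$. The operator $\Kam^\theta$ is Hermitian, is analytic
in $\theta$, and commutes with $N$ and $M$.

\paragraph{Forgetting.}
Write $U=U_\theta$ and consider
\[
 B_1=\sigma_0^+,\quad B_2=U^\dagger B_1U,\quad
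 B_3=\theta^{-1}\big((U^\dagger)^2B_1U^2+B_1\big),\quad B_4=U^\dagger B_3U\ .
\]
Since $U^2=(-1)^Ne^{-2i\theta\Kam^\theta}$, we have
$B_3\to-2i[\Ham_0,\sigma_0^+]$ as $(\theta,b)\to0$. The four operators thus
converge to non-zero multiples of
\[
 \sigma_0^+,\qquad\sigma_3^+(-1)^N,\qquad Z_0\sigma_1^+,\qquad
 Z_3\sigma_2^+(-1)^N\ .
\]
Multiplying each limit by its adjoint gives $N_0,N_3,N_1,N_2$. The unital
$*$-algebra generated by the limits therefore contains every $Z_j$ and every
$\sigma_j^+$, and is the full matrix algebra. Generating the full algebra is
an open condition, so $B_1,\dots,B_4$ generate it for $\theta,b\le\theta_0$.

Suppose that $T_{1/2}^*X=\lambda X$ with $|\lambda|=1$. The operator
$I\otimes T_{1/2}^*X$ is an orthogonal projection of $U^\dagger(I\otimes X)U$
in the Hilbert--Schmidt inner product. Equality of the norms forces
$U^\dagger(I\otimes X)U=\lambda I\otimes X$. Then $I\otimes X$ commutes with
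every $(U^\dagger)^j\sigma_0^\pm U^j$, and so $X$ is a scalar.

The unital channel $T_{1/2}$ therefore satisfies $T_{1/2}^L\rho\to I/8$,
uniformly over states. Choose $L$ such that $T_{1/2}^L\rho\ge I/16$ for all
states $\rho$. For $v\in D_v$, the map
$T_v-2\eta T_{1/2}=(v-\eta)T_1+(1-v-\eta)T_0$ is completely positive. Hence
$T_{v_1}\cdots T_{v_L}\rho\ge(2\eta)^LI/16$ for all states, which gives the
claim with $r=1-(2\eta)^L/2$. \qed

\section{Proof of Proposition \ref{prop:circle}}\label{app:circle}

By Lemma~\ref{lem:esp}, the process $\rho_t$ is stationary and adapted. It
takes values in $\mathcal A$, so $s_t$ commutes with $N_1+N_2$. All $O(\cdot)$
terms below are uniform over the inputs, and $o(\cdot)$ refers to $\theta\to0$
with $b$ fixed.

\paragraph{Step 1: The dynamics of qubits 1 and 2.}
Let $S$ be the swap of qubits $1$ and $2$, and abbreviate
$\omega_t=\tau_{V_t}$. Put $\Kam(v)=\tr_0[(\tau_v\otimes I)\Kam]$ and
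$\Pi_tX=X-(\tr_3X)\otimes\omega_t$. The phase $\phi(N)$ in \eqref{eq:U} has no
effect on our states, so
\begin{equation}\label{eq:rec}
 \rho_t=\tr_0\big[e^{-i\theta\Kam^\theta}M(\omega_t\otimes\rho_{t-1})M
 e^{i\theta\Kam^\theta}\big]\ .
\end{equation}
The term of order zero is $Ss_{t-1}S\otimes\omega_t$. Thus
$s_t=Ss_{t-1}S+O(\theta)$, which proves (i). It also follows that
$\rho_t=s_t\otimes\omega_t+O(\theta)$, and that
\[
 M(\omega_t\otimes\rho_{t-1})M=\omega_{t-1}\otimes s_t\otimes\omega_t+O(\theta)\ .
\]
We expand \eqref{eq:rec} to first order and apply $\Pi_t$, which annihilates
the term of order zero:
\[
 \rho_t=s_t\otimes\omega_t-i\theta\,\Pi_t[\Kam(V_{t-1}),s_t\otimes\omega_t]
 +O(\theta^2)\ .
\]
We insert this into
$Ss_{t+1}S=\tr_{03}[e^{-i\theta\Kam^\theta}(\omega_{t+1}\otimes\rho_t)
e^{i\theta\Kam^\theta}]$ and obtain
\begin{equation}\label{eq:slow}
 Ss_{t+1}S=s_t-i\theta[k_t,s_t]+\theta^2\mathcal D_t(s_t)+O(\theta^3)\ .
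\end{equation}
Here $k_t$ and $k_t'$ are defined by
$\tr_{03}[(\omega_{t+1}\otimes I\otimes\omega_t)\Kam^\theta]
=k_t+\theta k_t'+O(\theta^2)$, and
\begin{equation}\label{eq:D}
\begin{aligned}
 \mathcal D_t(s)={}&-i[k_t',s]
 -\tfrac12\tr_{03}\big[\Kam,[\Kam,\omega_{t+1}\otimes s\otimes\omega_t]\big]\\
 &-\tr_3\big[\Kam(V_{t+1}),\Pi_t[\Kam(V_{t-1}),s\otimes\omega_t]\big]\ .
\end{aligned}
\end{equation}
Both $k_t$ and $k_t'$ commute with $N_1+N_2$.

To find $k_t$, fix the occupations of qubits $0$ and $3$ and compress $\Kam_1$
to the span of $|\pm\rangle$. By \eqref{eq:one}, the result is a scalar if the
two occupations are equal. If only qubit $0$ is occupied, then by
\eqref{eq:two} it is $\operatorname{diag}(-5\sqrt3/16,\,4\sqrt3/16)$ in the
basis $[01],[02]$. The remaining case is the mirror image of this one. On the
span of $|\pm\rangle$, and up to a scalar, we thus have
\[
 k_t=\pi E_{12}+u_t(N_1-N_2),\qquad u_t=b\gamma_0(V_{t+1}-V_t),\qquad
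 \gamma_0=-9\sqrt3/32\ .
\]
Equation \eqref{eq:slow} now gives
\begin{equation}\label{eq:xz}
\begin{aligned}
 a_{t+1}&=a_t+O(\theta^2),\\
 x_{t+1}&=x_t-2\theta u_t\Im z_t+O(\theta^2),\\
 -z_{t+1}&=z_t-2\pi i\theta z_t+2i\theta u_tx_t+O(\theta^2)\ .
\end{aligned}
\end{equation}

\paragraph{Step 2: Two averaging identities.}
Let $\psi$ be a bounded function of the innovations that does not depend on
$\theta$. Let $y_t$ be a stationary adapted function of the innovations,
bounded uniformly in $\theta$, with $y_{t+2}-y_t=O(\theta)$. Then
\begin{equation}\label{eq:avg}
 \E[\psi y_0]=\E\psi\,\E y_0+o(1)\ .
\end{equation}
Indeed, replacing $y_0$ by $y_{-2j}$ costs $O(j\theta)$, and
$\E[\psi\mid\mathcal F_{-2j}]\to\E\psi$ in $L^1$ as $j\to\infty$.

Following \citet{gordin}, let
$\psi_t=\sum_{j\ge0}(-1)^j\E[u_{t+j}\mid\mathcal F_t]$. This is bounded by
$(A^{IO})$, and $\E[u_t\mid\mathcal F_t]=\psi_t+\E[\psi_{t+1}\mid\mathcal F_t]$.
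By stationarity,
\begin{equation}\label{eq:gordin}
 \E[u_0y_0]=\E[\psi_1(y_0+y_1)]\ .
\end{equation}
We also note that
\begin{equation}\label{eq:gk}
 \E[u_0^2-2u_0\psi_1]=\sum_{j\in\mathbb Z}(-1)^j\E[u_0u_j]
 =4b^2\gamma_0^2\Sigma>0\ .
\end{equation}

\paragraph{Step 3: Rotation invariance.}
From now on, $\theta\to0$ along a sequence for which the law of $(a_0,z_0)$
tends to $\mu$. Two steps of \eqref{eq:xz} give
\[
 z_2=z_0-4\pi i\theta z_0+2i\theta(u_0-u_1)x_0+O(\theta^2)\ .
\]
For smooth $\varphi$, expand the identity
$\theta^{-1}\E[\varphi(a_2,z_2)-\varphi(a_0,z_0)]=0$. The term containing
$u_0-u_1$ tends to zero by \eqref{eq:avg}. Hence the derivative of
$\int\varphi(a,e^{i\alpha}z)\,d\mu$ at $\alpha=0$ vanishes for every $\varphi$,
and $\mu$ is invariant under rotations of $z$.

To prove (ii), it remains to exclude that $\mu$ is concentrated on $\{z=0\}$.
We assume that $\E|z_0|\to0$ and derive a contradiction.

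\paragraph{Step 4: The states $|\pm\rangle$ must be equally populated.}
By \eqref{eq:xz}, up to errors $O(\theta|z_0|+\theta^2)$,
\[
 \Im z_0+\Im z_1=-2\theta u_0x_0,\qquad
 x_0\Im z_0+x_1\Im z_1=-2\theta u_0x_0^2\ .
\]
Applying \eqref{eq:gordin}, we get
\begin{equation}\label{eq:cross}
\begin{aligned}
 \E[u_0\Im z_0]&=-2\theta\,\E[u_0\psi_1x_0]+o(\theta),\\
 \E[u_0x_0\Im z_0]&=-2\theta\,\E[u_0\psi_1x_0^2]+o(\theta)\ .
\end{aligned}
\end{equation}
Again by \eqref{eq:xz},
\[
 |z_1|^2-|z_0|^2=4\theta u_0x_0\Im z_0+4\theta^2u_0^2x_0^2
 +O(\theta^2|z_0|+\theta^3)\ .
\]
The left-hand side has mean zero, so $\E[(u_0^2-2u_0\psi_1)x_0^2]\to0$. By
\eqref{eq:avg} and \eqref{eq:gk}, this means that $\E x_0^2\to0$. Then
\eqref{eq:cross} gives $\E[u_0\Im z_0]=o(\theta)$.

Along a subsequence, $\E s_0$ therefore converges to a state
$\bar s=\operatorname{diag}(q_0,q_1,q_1,q_2)$ in the basis
$\varnothing,+,-,\bullet$. Let $f$ be diagonal in this basis. It commutes with
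$S$, and $\tr(f[k_0,s_0])$ is a constant multiple of $u_0\Im z_0$. We pair
\eqref{eq:slow} with $f$, take expectations and divide by $\theta^2$. Using
\eqref{eq:avg}, we find
\begin{equation}\label{eq:balance}
 \E\tr[f\,\mathcal D_0(\bar s)]=0\qquad\text{for all diagonal }f\ .
\end{equation}

\paragraph{Step 5: The currents cannot balance.}
The state $\bar s$ is a function of $N_1+N_2$. Hence the first term in
\eqref{eq:D} vanishes, and $\Pi_0$ can be omitted because the commutator it
acts on has zero partial trace. For real symmetric $A,B$ and diagonal
$f,\Omega$, we have
\[
 -\tr\big(f[A,[B,\Omega]]\big)
 =2\sum_{i<j}A_{ij}B_{ij}(\Omega_i-\Omega_j)(f_j-f_i)\ .
\]
The coefficient of $f_j-f_i$ is a current from $i$ to $j$. Equation
\eqref{eq:balance} thus says that the mean currents balance at each of the
four states $\varnothing,+,-,\bullet$.

Write $|\nu,\alpha,\nu'\rangle$ for the vector in which qubits $0$ and $3$ have
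occupation numbers $\nu$ and $\nu'$, and qubits $1,2$ are in the state
$\alpha$. From \eqref{eq:one} and \eqref{eq:two},
\[
 \beta_\pm(\nu):=\langle0,\pm,\nu|\Kam|1,\varnothing,\nu\rangle
 =\frac1{\sqrt2}\Big(g\pm b\Big(\frac34-\frac{3\nu}{16}\Big)\Big)\ .
\]
By mirror symmetry, absorption from qubit $3$ has amplitude
$\pm\beta_\pm(\nu)$, where $\nu$ is now the occupation of qubit $0$. By flip
symmetry, the transitions $\pm\to\bullet$ have amplitudes $\beta_\pm(1-\nu)$,
up to signs that do not depend on $\nu$.

Given the inputs, let the $\nu_t$ be independent Bernoulli variables with
means $V_t$. Put
\[
 d_t=\nu_tq_0-(1-\nu_t)q_1,\qquad d_t'=\nu_tq_1-(1-\nu_t)q_2\ .
\]
Consider the mean current $\varnothing\to\pm$. The second term of \eqref{eq:D}
contributes $\E[\beta_\pm(\nu_0)^2d_1+\beta_\pm(\nu_1)^2d_0]$, and the third
contributes $2\E[\beta_\pm(\nu_1)\beta_\pm(\nu_{-1})d_0]$. By stationarity, this
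current and the analogous current $\pm\to\bullet$ are
\begin{align*}
 j_\pm&=\E\big[(\beta_\pm(\nu_{-1})+\beta_\pm(\nu_1))^2\,d_0\big],\\
 j_\pm'&=\E\big[(\beta_\pm(1-\nu_{-1})+\beta_\pm(1-\nu_1))^2\,d_0'\big]\ .
\end{align*}
The current between $+$ and $-$ has mean zero. Indeed, these two states have
equal weight in $\bar s$, so only transitions that exchange the occupations of
qubits $0$ and $3$ contribute, and they give constant multiples of $V_1-V_0$.
The current between $\varnothing$ and $\bullet$ is $O(b^2)$, since $\Ham_0$
does not connect them.

Balance at $\varnothing$ and at $\bullet$ gives
\[
 pq_0-(1-p)q_1=O(b),\qquad pq_1-(1-p)q_2=O(b)\ .
\]
Together with $q_0+2q_1+q_2=1$, this is a linear system of determinant one. It
yields $q_r=p^r(1-p)^{2-r}+O(b)$, and so
\[
 d_0=(1-p)(\nu_0-p)+O(b),\qquad d_0'=p(\nu_0-p)+O(b)\ .
\]
Balance at $+$ and at $-$ gives $j_+-j_-=j_+'-j_-'$. Since
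$\E[\nu_{\pm1}(\nu_0-p)]=c_1$, we have
\begin{align*}
 \frac{j_+-j_-}{4gb}
 &=\E\Big[\Big(\frac32-\frac3{16}(\nu_{-1}+\nu_1)\Big)d_0\Big]
 =-\frac38(1-p)c_1+O(b),\\
 \frac{j_+'-j_-'}{4gb}
 &=\E\Big[\Big(\frac32-\frac3{16}(2-\nu_{-1}-\nu_1)\Big)d_0'\Big]
 =\frac38\,p\,c_1+O(b)\ .
\end{align*}
Subtracting the two lines gives $c_1=O(b)$, with an absolute implied constant.
This contradicts $b\le b_0|c_1|$ when $b_0$ is small enough. \qed

\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}

Fix $q\ge8P$. In this proof, $K$ denotes constants that depend on $q$ and on
the quantities listed in the theorem. Let $\hat R_m^0$ be the empirical risk
with $L_0=0$. The readouts are uniformly Lipschitz on states, so
Corollary~\ref{cor:unif} gives
\[
 \Big\|\sup_H|\hat R_m(H)-\hat R_m^0(H)|\Big\|_{L^q}
 \le\frac Km\sum_{t=1}^mt^{-1/2+2P/q}\le Km^{-1/2+2P/q}\ .
\]
It therefore suffices to treat $\hat R_m^0$.

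\paragraph{A fixed hypothesis.}
Let $Y_{t,L}=\E[Y_t\mid\xi_{t-L+1},\dots,\xi_t]$, and put
\[
 f_t=\ell\big(h(\rho_t)-Y_t\big),\qquad
 f_{t,L}=\ell\big(h(\rho_{t,L})-Y_{t,L}\big)\ .
\]
By \eqref{eq:sharp} and $(A^{IO})$, we have
$\|f_t-f_{t,L}\|_{L^q}\le KL^{-1/2}$. Let $I=\lfloor\log_2m\rfloor$. Set
$e_{t,0}=f_{t,1}$, and $e_{t,i}=f_{t,2^i}-f_{t,2^{i-1}}$ for $1\le i\le I$.
Then $\|e_{t,i}\|_{L^q}\le K2^{-i/2}$, and $e_{t,i}$ depends only on $2^i$
consecutive innovations.

Split $\{1,\dots,m\}$ into residue classes modulo $2^i$. Each class has at most
$2m/2^i$ elements, and the $e_{t,i}$ within a class are independent.
Burkholder's inequality gives
\[
 \Big\|\sum_{t=1}^m(e_{t,i}-\E e_{t,i})\Big\|_{L^q}
 \le K\,2^i\sqrt{m/2^i}\;2^{-i/2}=K\sqrt m\ .
\]
The remainder $f_t-f_{t,2^I}$ has $L^q$ norm at most $Km^{-1/2}$. Replacing
$\rho_t$ by $\rho_{t,t}$ in the empirical average also costs at most
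$Km^{-1/2}$, by \eqref{eq:sharp}. Summing over $i$, we obtain
\[
 \|R(H)-\hat R_m^0(H)\|_{L^q}\le K\,\frac{\log(2m)}{\sqrt m}
 \qquad\text{for every }H\in\PTR\ .
\]

\paragraph{All hypotheses.}
A hypothesis has $P'=P+\mathcal N+1$ bounded parameters. By \eqref{eq:lip},
both $\hat R_m^0(H)$ and $\E\,\ell(h(\rho_{0,m})-Y_0)$ are $Km$-Lipschitz in
these parameters. By \eqref{eq:sharp}, the latter is within $Km^{-1/2}$ of
$R(H)$. A grid of mesh $m^{-2}$ has at most $Km^{2P'}$ points, and so
\[
 \Big\|\sup_H|R(H)-\hat R_m^0(H)|\Big\|_{L^q}
 \le K\,m^{2P'/q}\,\frac{\log(2m)}{\sqrt m}\ .
\]
Choosing $q\ge\max(8P,4P'/\epsilon)$ and applying Markov's inequality completes
the proof. \qed

\end{document}
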